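# When Is Linear Filtering Minimax under Martingale Constraints? A Sharp Threshold Given by the Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the hidden state of a linear system when an adversary perturbs the observation noise within a Wasserstein budget and must keep it a martingale difference sequence. Linear filters are known to be minimax when the nominal noise is Gaussian. We treat non-Gaussian nominal noise and arbitrary nonlinear filters, in the diffusion regime of many weak observations. If the budget is proportional to the number of observations, the best linear filter is asymptotically minimax for every nominal law with finite, nondegenerate covariance. For nominal laws with a regular density we locate the exact budget at which nonlinear filters stop helping. With scalar observations, it equals the squared Stein discrepancy of the noise times the total output error of the Kalman filter. Below this threshold we solve the game against non-anticipative adversaries. Its value is given by two coupled Riccati equations, and the optimal nonlinearity is the Fisher score smoothed by the resolvent of a Langevin-type operator.

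## 1 INTRODUCTION

A distributionally robust filter minimizes the worst mean-squared error over a neighborhood of a nominal noise model. For Wasserstein neighborhoods one usually searches over linear filters, and then shows that nothing was lost by exhibiting a least favorable law whose conditional means are linear. This works for Gaussian or elliptical nominal laws. It has been carried out for static and stagewise estimation (Shafieezadeh Abadeh et al., 2018; Nguyen et al., 2021), full-horizon filtering (Kargin et al., 2024), adapted Wasserstein balls (Acciaio et al., 2026) and control (Nylöf et al., 2026).

Lotidis et al. (2023) introduced a model that allows any nominal law with second moments. Their adversary has one budget for the whole horizon, and its noise must be a martingale difference sequence. They compute the best linear filter, called MaDRE, and observe that nonlinear filters do no better for Gaussian nominal noise. For other nominal laws it remained open how much MaDRE loses, and what should replace it.

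There is good reason to expect a loss. Without an adversary, passing the innovations through the score of the noise improves on the Kalman filter by a constant factor. This filter is asymptotically optimal in the diffusion regime (Masreliez, 1975; Goggin, 1992; Liptser and Zeitouni, 1998; Banerjee and Gurvich, 2025). In contamination neighborhoods the minimax rule is also nonlinear (Huber, 1964; Masreliez and Martin, 1977).

We show that a martingale adversary can remove the entire advantage of nonlinearity, and we compute what this costs. The adversary lets the shape of the noise depend on the current estimation error, while keeping its conditional mean at zero. Linear filters barely notice, but nonlinear ones are misled. Our contributions, all in the diffusion regime with $T$ observations, are the following.

1. For budgets proportional to $T$, the optimal linear filter of Lotidis et al. (2023) is asymptotically minimax among all filters. The nominal law may be discrete, skewed or heavy-tailed (Theorem 1).
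2. For regular densities there is an explicit threshold $\delta_c$, independent of $T$. Linear filtering is asymptotically minimax at a fixed budget $\delta>0$ if and only if $\delta\ge\delta_c$ (Theorem 2).
3. Against non-anticipative adversaries, we find the limiting value at every fixed budget, together with filters and adversaries that approach it (Theorem 3).

Several ingredients have precedents. Linear tilts are the least favorable submodels under mean restrictions (Chamberlain, 1987; Hansen, 2022). The Stein discrepancy and its variational description are from Ledoux et al. (2015) and Courtade et al. (2019). Coupled Riccati equations occur in mixed $H_2/H_\infty$ control (Bernstein and Haddad, 1989). For i.i.d. data, García Trillos et al. (2025) measure the transport sensitivity of an estimator by its Dirichlet energy, and Jaffe et al. (2026) trade this against variance. Our resolvent expresses a related trade-off. The martingale constraint replaces the Dirichlet energy by the variance of the gradient, and this is what produces a threshold.

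**Paper Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates them in closed form. Complete proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm. For vector-valued $\psi$, $\nabla\psi$ is the Jacobian. We set $\operatorname{mmse}(X\mid Y)=\inf_\phi\mathbb E|X-\phi(Y)|^2$. Constants $c,C>0$ do not depend on $T$.

## 2 PRELIMINARIES

### 2.1 Dynamics and Adversaries

Fix $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{d\times m}$. Put $h=1/T$, $t_n=nh$ and $D=I+hA$. With $X_0=0$, consider
$$X_n=DX_{n-1}+\sqrt h\,\eta_n,\qquad Y_n=\sqrt h\,BX_n+\varepsilon_n+\Delta_n,\qquad n=1,\dots,T.\tag{1}$$
The sequences $(\eta_n)$ and $(\varepsilon_n)$ are independent of each other, i.i.d. and centered. Their laws are fixed and have covariances $Q\succ0$ and $R\succ0$.

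An adversary is a joint law $\pi$ of $(\eta,\varepsilon,\Delta)$ with this nominal marginal. Let $\mathcal F_n=\sigma(\eta_k,\varepsilon_k,\Delta_k:k\le n)$. The class of Lotidis et al. (2023) is
$$\mathcal D_\delta=\Big\{\pi:\ \sum_n\mathbb E|\Delta_n|^2\le\delta,\quad \mathbb E[(\eta_n,\varepsilon_n,\Delta_n)\mid\mathcal F_{n-1}]=0\ \text{ for all }n\Big\}.$$
We call $\pi\in\mathcal D_\delta$ *non-anticipative*, and write $\pi\in\mathcal A_\delta$, if each $(\eta_n,\varepsilon_n)$ is independent of $\mathcal F_{n-1}$. For linear filters the two classes give the same worst-case risk (Lotidis et al., 2023, Theorem 1).

### 2.2 Filters and Values

A filter is a sequence of measurable maps $\phi_n(Y_1,\dots,Y_n)$. Its risk is
$$f(\phi,\pi)=h\sum_n\mathbb E_\pi|X_n-\phi_n|^2 .$$
If $\sqrt hX_n$ is taken as the state, this is exactly the model and the total squared error of Lotidis et al. (2023), for a slowly moving state. Define
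$$U_T(\delta)=\sup_{\mathcal A_\delta}\inf_\phi f,\qquad V_T^{\rm ad}(\delta)=\inf_\phi\sup_{\mathcal A_\delta}f,$$
$$V_T(\delta)=\inf_\phi\sup_{\mathcal D_\delta}f,\qquad V_T^{\rm lin}(\delta)=\inf_{\phi\text{ linear}}\sup_{\mathcal D_\delta}f .$$
Then $U_T\le V_T^{\rm ad}\le V_T\le V_T^{\rm lin}\le C$. The constraints defining $\mathcal A_\delta$ are linear in $(\pi,\delta)$, and $\inf_\phi f$ is concave in $\pi$. Hence $U_T$ is concave and nondecreasing, and
$$U_T(a\delta)\ge aU_T(\delta)\qquad(0\le a\le1).\tag{2}$$

Given maps $\psi_n:\mathbb R^d\to\mathbb R^m$, we repeatedly use the recursion
$$Z_0=0,\qquad \nu_n=Y_n-\sqrt h\,BDZ_{n-1},\qquad Z_n=DZ_{n-1}+\sqrt h\,\psi_n(\nu_n).\tag{3}$$
With $e_n=X_n-Z_n$ and $\theta_n=\sqrt h\,De_{n-1}$, it gives
$$\nu_n=\varepsilon_n+\Delta_n+B\theta_n+hB\eta_n,\qquad e_n=De_{n-1}+\sqrt h\,(\eta_n-\psi_n(\nu_n)).\tag{4}$$
The histories of $\nu$ and $Y$ determine each other, so
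$$\inf_\phi f(\phi,\pi)=h\sum_n\operatorname{mmse}_\pi(e_n\mid\nu_1,\dots,\nu_n).\tag{5}$$

By the *Kalman filter* we mean (3) with $\psi_n(x)=K_{t_n}x$, where $K_t=P_t^KB^\top R^{-1}$ and
$$\dot P^K=AP^K+P^KA^\top+Q-P^KB^\top R^{-1}BP^K,\qquad P_0^K=0 .$$
Its nominal risk tends to $v_K=\int_0^1\operatorname{tr}P_t^K\,dt$.

### 2.3 Scores and Stein Fields

The following assumption is used for Theorems 2 and 3, but not for Theorem 1.

**Assumption 1.** The noise $\varepsilon$ has a positive, locally Lipschitz density $p$, and $\rho=-\nabla\log p$ belongs to $L^2(p)$.

Let $H^1(p)$ consist of the functions in $L^2(p)$ with weak gradient in $L^2(p)$. By cutoff and mollification, $C_c^\infty$ is dense in it. We say that a field $v\in L^2(p;\mathbb R^{d\times m})$ has *score* $s\in L^2(p;\mathbb R^m)$ if
$$\mathbb E[\nabla\varphi(\varepsilon)^\top v(\varepsilon)]=\mathbb E[\varphi(\varepsilon)s(\varepsilon)^\top]\tag{6}$$
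for all $\varphi\in C_c^\infty$, and hence for all $\varphi\in H^1(p)$. Scores are centered. The constant field $B$ has score $b=B^\top\rho$.

**Definition 1.** A *Stein field* is a field $\sigma$ with the linear score $b_0(x)=B^\top R^{-1}x$. The *critical budget* is
$$\delta_c=\inf_\sigma\int_0^1\mathbb E\operatorname{tr}\big[(\sigma-B)P_t^K(\sigma-B)^\top\big]\,dt,\qquad\inf\emptyset=\infty .$$

*Remark 1.* If $\tau$ is a square-integrable Stein kernel of $\varepsilon$, then $\tau R^{-1}B$ is a Stein field. Thus $\delta_c$ is a weighted squared Stein discrepancy. Taking $\varphi$ linear in (6) gives $\mathbb E\sigma=B$. A perturbation along $\sigma-B$ therefore satisfies the martingale constraint automatically. ♦

For $\psi\in H^1(p)^m$ write
$$M(\psi)=\mathbb E\nabla\psi,\quad G(\psi)=\nabla\psi-M(\psi),\quad \Lambda(\psi)=\mathbb E\psi\psi^\top,\quad\Gamma(\psi)=\mathbb E\,G(\psi)G(\psi)^\top .$$
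Note that $M(\psi)B=\mathbb E\psi b^\top$. The quadratic form
$$\mathcal E(\varphi)=\mathbb E|\nabla\varphi-\mathbb E\nabla\varphi|^2=\mathbb E|\nabla\varphi|^2-|\mathbb E\varphi\rho|^2$$
is nonnegative and closed on $H^1(p)$. Let $\mathcal L$ be its self-adjoint operator, which acts as
$$\mathcal L\varphi=-\operatorname{div}\nabla\varphi+\rho^\top(\nabla\varphi-\mathbb E\nabla\varphi).$$
If the coordinates of $\psi$ lie in the domain of $\mathcal L$, then $G(\psi)^\top$ has score $\mathcal L\psi$.

Write $b=\int_{[0,\infty)}b(d\mu)$ for the spectral decomposition of $b$ under $\mathcal L$. Put $\Theta(d\mu)=\mathbb E[b(d\mu)b^\top]$, a finite measure with positive semidefinite values. The kernel of $\mathcal L$ consists of the affine functions, and $\mathbb E\rho\varepsilon^\top=I$. Hence $b(\{0\})=b_0$.

**Lemma 1.** *Under Assumption 1,*
$$\delta_c=\int_0^1\int_{(0,\infty)}\mu^{-1}\operatorname{tr}\big(P_t^K\Theta(d\mu)\big)\,dt .$$

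In particular, $\delta_c>0$ whenever $B^\top\rho$ is not linear.

## 3 MINIMAX FILTERING BEYOND GAUSSIAN NOISE

### 3.1 Budgets Proportional to the Horizon

**Theorem 1.** *If $\delta_T/T$ converges to a limit in $(0,\infty)$, then*
$$V_T^{\rm lin}(\delta_T)-U_T(\delta_T)\longrightarrow0 .$$
*Thus the optimal linear filter is asymptotically minimax among all filters, over both $\mathcal D_{\delta_T}$ and $\mathcal A_{\delta_T}$.*

*Sketch of Proof.* The adversary starts from the worst case for linear filters. At a small random fraction of the times, it replaces the innovation by a draw from a slightly tilted law. The tilt depends on the hidden error, and is chosen to cancel all nonlinear information about the state. See Appendix A.3. ■

### 3.2 Impact of a Bounded Budget

Assumption 1 is in force for the rest of this section. Our first proposition describes the effect of the perturbation $\Delta_n\approx g_{t_n}(\varepsilon_n)\theta_n$.

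**Proposition 1.** *Let $g_t$ be centered fields such that $B+g_t$ has score $s_t$, with $\int_0^1(\|g_t\|_2^2+\|s_t\|_2^2)\,dt<\infty$. Let*
$$\dot P=AP+PA^\top+Q-P\,\mathbb E[s_ts_t^\top]\,P,\qquad P_0=0 .$$
*Then $\liminf_TU_T(\delta)\ge\int_0^1\operatorname{tr}P_t\,dt$ whenever $\delta>\int_0^1\mathbb E\operatorname{tr}(g_tP_tg_t^\top)\,dt$.*

Call $(\psi_t)$ *regular* if it is a finite sum $\sum_jc_j(t)\varphi_j$, where $c_j\in C^1([0,1];\mathbb R^m)$ and each $\varphi_j$ is a centered sum of an affine function and a $C_c^\infty$ function. Regular families are dense among the centered elements of $L^2([0,1];H^1(p)^m)$.

Let $\phi^\psi$ be the filter that runs (3) with $\psi_n=\psi_{t_n}$ and outputs the projection of $Z_n$ onto the ball of radius $h^{-1/4}$ about the origin.

**Proposition 2.** *Let $\psi$ be regular and $\delta$ fixed. Put $F_n=A-M(\psi_n)B$ and $G_n=G(\psi_n)(\varepsilon_n)$. Define $\bar e_0=0$ and*
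$$\bar e_n=(I+hF_n)\bar e_{n-1}+\sqrt h\,(\eta_n-\psi_n(\varepsilon_n))-\sqrt h\,G_n\Delta_n.\tag{7}$$
*Then, uniformly over $\pi\in\mathcal D_\delta$,*
$$f(\phi^\psi,\pi)\le h\sum_n\mathbb E|\bar e_n|^2+o(1).$$

The adversary enters (7) only through the centered gradient $G_n$, which vanishes for linear filters.

### 3.3 Finding the Critical Budget

**Theorem 2.** *Under Assumption 1:*

*(a) If $\delta_c<\infty$, $\delta_T=o(T)$, and $\liminf\delta_T$ is positive and at least $\delta_c$, then all four values at budget $\delta_T$ converge to $v_K$. The Kalman filter is asymptotically minimax among all filters.*

*(b) If $\delta<\delta_c$ is fixed, then*
$$\limsup_TV_T(\delta)<v_K=\lim_TV_T^{\rm lin}(\delta).$$

*Sketch of Proof.* Part (a) is Proposition 1 with $g=\sigma-B$. For (b), add a small nonlinear term to the Kalman update. Proposition 2 gives both its first-order benefit and a bound on the adversary's first-order response. By Lemma 1, the benefit is larger for some nonlinear term whenever $\delta<\delta_c$. See Appendix A.6. ■

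*Remark 2.* The threshold is a total budget. When it is finite, perturbations of size $O(T^{-1/2})$ per observation suffice to remove the advantage of every nonlinear filter. ♦

### 3.4 Finding an Optimal Nonlinear Filter

Fix $\lambda>0$. Given positive definite matrices $P_t$ and $\Pi_t$, define
$$N_\mu(t)=\big(P_t^{-1}+\mu\Pi_t/\lambda\big)^{-1},\qquad\psi_t^\lambda=\int N_\mu(t)\,b(d\mu).\tag{8}$$
The matrices $F_t=A-M(\psi_t^\lambda)B$, $\Lambda_t=\Lambda(\psi_t^\lambda)$ and $\Gamma_t=\Gamma(\psi_t^\lambda)$ are
$$F=A-\int N_\mu\Theta(d\mu),\qquad\Lambda=\int N_\mu\Theta(d\mu)N_\mu,\qquad\Gamma=\int\mu N_\mu\Theta(d\mu)N_\mu .$$
Consider, on $0<t<1$, the boundary value problem
$$\begin{aligned}\dot P&=AP+PA^\top+Q-\Lambda,&P_0&=0,\\-\dot\Pi&=I+F^\top\Pi+\Pi F+\lambda^{-1}\Pi\Gamma\Pi,&\Pi_1&=0.\end{aligned}\tag{9}$$

**Theorem 3.** *Under Assumption 1, for each $\lambda>0$ the system (9) has a solution, continuous on $[0,1]$, with $ctI\preceq P_t\preceq CtI$ and $\Pi_t\succeq c(1-t)I$. For any such solution put*
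$$w(\lambda)=\int_0^1\operatorname{tr}\big[\Pi_t(Q+\Lambda_t)\big]\,dt .$$
*Then, for every $\delta>0$,*
$$\lim_TU_T(\delta)=\lim_TV_T^{\rm ad}(\delta)=v(\delta):=\inf_{\lambda>0}\{\lambda\delta+w(\lambda)\}.$$
*Moreover, let $\gamma>0$. If a regular $\psi$ is close enough to $\psi^\lambda$ in $L^2([0,1];H^1(p)^m)$, then*
$$\limsup_T\sup_{\pi\in\mathcal A_\delta}f(\phi^\psi,\pi)\le\lambda\delta+w(\lambda)+\gamma .$$

*Sketch of Proof.* Completing the square in $\bar e_n^\top\Pi_{t_n}\bar e_n$ gives the upper bound. It also identifies the adversary $g_t=-\lambda^{-1}G(\psi_t^\lambda)^\top\Pi_t$. By (8), the score of $B+g_t$ is $P_t^{-1}\psi_t^\lambda$, so Proposition 1 gives a matching lower bound. See Appendix A.7. ■

By Theorem 2, the concave curve $v$ reaches $v_K$ exactly at $\delta_c$ and is constant afterwards.

## 4 PERFORMANCE IN CLOSED FORM

### 4.1 Thresholds

Let $d=1$ and $B\ne0$. For a Stein field, (6) says that $(p\sigma)'=-xp(x)B/R$. Since $p\sigma$ must be integrable, the only candidate is $\sigma=\tau B/R$, where $\tau(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$. Therefore
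$$\delta_c=\frac{\operatorname{Var}\tau(\varepsilon)}{R^2}\int_0^1BP_t^KB^\top dt .$$

| Nominal noise | $\tau(x)$ | $\operatorname{Var}\tau(\varepsilon)/R^2$ |
|---|---|---|
| Gaussian | $R$ | $0$ |
| Laplace, variance 2 | $1+\lvert x\rvert$ | $1/4$ |
| Student $t_k$, $k>4$ | $(k+x^2)/(k-1)$ | $2/((k-1)(k-4))$ |
| Student $t_k$, $2<k\le4$ | $(k+x^2)/(k-1)$ | $\infty$ |

For a scalar state observed directly in Laplace noise, the Kalman filter is thus asymptotically minimax at a fixed budget exactly when that budget is at least one quarter of its own total error. In $t_3$ noise, a nonlinear filter is better at every fixed budget.

### 4.2 The Optimal Nonlinearity

For $m=d=1$, formula (8) reads $\psi_t^\lambda=P_tB\,(1+P_t\Pi_t\mathcal L/\lambda)^{-1}\rho$. For $p(x)=e^{-|x|}/2$, substitution verifies that
$$\psi_t^\lambda(x)=P_tB\,\frac{(k+1)^2}{k(k+2)}\,\operatorname{sgn}(x)\big(1-e^{-k|x|}\big),$$
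where $k>0$ solves $k(k+1)=\lambda/(P_t\Pi_t)$. As $k$ decreases from $\infty$ to $0$, this moves from the nominally optimal sign update $P_tB\operatorname{sgn}x$ to the Kalman update $P_tBx/2$. Robustness therefore makes the filter more linear, whereas in Huber's theory it makes the score more heavily clipped.

## 5 CONCLUDING REMARKS

Under martingale constraints, the minimax optimality of linear filters extends far beyond Gaussian models. The Stein discrepancy measures the budget needed for it to hold.

Our results are asymptotic, and we give no rates. Below the threshold, Theorem 3 determines the value for non-anticipative adversaries. For the larger class $\mathcal D_\delta$ we obtain there only
$$v(\delta)\le\liminf V_T(\delta)\le\limsup V_T(\delta)<v_K .$$
Theorems 1 and 2 hold for both classes.

## A MISSING PROOFS

### A.1 Proof of Lemma 1

Let $\bar P=\int_0^1P_t^K\,dt\succ0$. For $\kappa>0$ put $\chi_\kappa=\int_{\mu\ge\kappa}\mu^{-1}b(d\mu)$. The spectral theorem gives
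$$\Gamma(\chi_\kappa)=\mathbb E[\chi_\kappa(b-b_0)^\top]=\int_{\mu\ge\kappa}\mu^{-1}\Theta(d\mu)=:\Sigma_\kappa.\tag{A.1}$$
If $\sigma$ is a Stein field, then (6) and $\mathbb E\sigma=B$ give $\Sigma_\kappa=\mathbb E[G(\chi_\kappa)(B-\sigma)]$. By Cauchy–Schwarz,
$$\operatorname{tr}(\bar P\Sigma_\kappa)\le\mathbb E\operatorname{tr}[(\sigma-B)\bar P(\sigma-B)^\top].$$

Conversely, suppose that $\operatorname{tr}(\bar P\Sigma_\kappa)$ stays bounded as $\kappa\downarrow0$. Then $G(\chi_\kappa)^\top$ is Cauchy in $L^2(p)$, and its score $\mathcal L\chi_\kappa$ tends to $b-b_0$. Hence $B-\lim G(\chi_\kappa)^\top$ is a Stein field, and its cost is $\lim\operatorname{tr}(\bar P\Sigma_\kappa)$. ■

### A.2 A Limit Theorem for the Posterior

Both lower bounds rest on the next lemma. The change of measure is in the spirit of Goggin (1992). The use of conditionally independent copies goes back to Hoeffding (1952).

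For each $T$ and $n\le T$, let $(q_n^\theta)_{\theta\in\mathbb R^m}$ be a measurable family of laws of a pair $(\eta_n,\nu_n)$, and let $\psi_n$ be measurable. Put
$$w_n=\eta_n-\psi_n(\nu_n),\qquad e_0=0,\qquad e_n=De_{n-1}+\sqrt h\,w_n,\qquad\theta_n=\sqrt h\,De_{n-1}.$$
Under $\mathbf P$, the $n$th pair has conditional law $q_n^{\theta_n}$ given the past. Under $\mathbf Q$, the pairs are independent with laws $q_n^0$.

**Lemma 2.** *Suppose there are functions $s_n(\eta_n,\nu_n)\in\mathbb R^m$ and uniformly bounded matrices $P_n$, with $P_0=0$, satisfying the following conditions. Expectations are under $\mathbf Q$, and all conditions are uniform in $n$.*

*(a) The vectors $w_n,s_n$ are centered, and $|w_n|^2+|s_n|^2$ is uniformly integrable over $n$ and $T$.*

*(b) Uniformly for bounded $x$,*
$$\int\Big(\sqrt{dq_n^{\sqrt hx}}-\big(1+\tfrac12\sqrt h\,x^\top s_n\big)\sqrt{dq_n^0}\Big)^2=o(h).$$

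*(c) With $F_n=A+\mathbb Ew_ns_n^\top$,*
$$P_n-P_{n-1}=h\big(F_nP_{n-1}+P_{n-1}F_n^\top+\mathbb Ew_nw_n^\top\big)+o(h).$$

*(d) $\mathbb E[w_n+P_{n-1}s_n\mid\nu_n]\to0$ in $L^2$.*

*Then every subsequence has a further subsequence along which $P_{\lfloor tT\rfloor}\to P_t$ uniformly, and $e_{\lfloor tT\rfloor}$ converges under $\mathbf P$ to a continuous centered Gaussian process with $\operatorname{Cov}e_t=P_t$. Moreover, if $\|\mathbf P'-\mathbf P\|_{\rm TV}\to0$, then*
$$h\sum_n\operatorname{mmse}_{\mathbf P'}(e_n\mid\nu_1,\dots,\nu_n)\ge h\sum_n\operatorname{tr}P_n-o(1).\tag{A.2}$$

*Proof.* Write $w_n^o,s_n^o$ for the conditional means of $w_n,s_n$ given $\nu_n$ under $\mathbf Q$, and put $J_n=\mathbb Es_ns_n^\top$. By Arzelà–Ascoli, pass to a subsequence along which $P_{\lfloor tT\rfloor}$ and the cumulative covariances of $\sqrt h(w_n,s_n,w_n^o,s_n^o)$ converge uniformly to Lipschitz functions. It suffices to prove (A.2) along such subsequences.

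**The likelihood ratio.** By (a) and the Lindeberg functional central limit theorem, the partial sums of $\sqrt h(w_n,s_n,s_n^o)$ converge under $\mathbf Q$ to continuous Gaussian martingales $(W,S,S^o)$. By (d),
$$W=-\int P\,dS^o+W',\qquad S=S^o+S',\tag{A.3}$$
where $(W',S')$ is the limit arising from $(w_n-w_n^o,s_n-s_n^o)$. It is uncorrelated with $S^o$, hence independent of it. The process $e$ converges jointly to the solution of $de=Ae\,dt+dW$.

Put $x_n=De_{n-1}$. Let $(1+\xi_n)^2$, with $\xi_n\ge-1$, be the density of the absolutely continuous part of $q_n^{\theta_n}$ with respect to $q_n^0$. Set $\ell_n=\prod_{k\le n}(1+\xi_k)^2$. We expand $\ell_n$ as in van der Vaart (1998, Theorem 7.2).

Since $\max|x_n|$ is tight, we may assume by stopping that it is bounded. By (b), the conditional second moment of $\xi_n-\frac12\sqrt h\,x_n^\top s_n$ is $o(h)$, and so is the singular mass. Consequently
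$$\mathbb E[\xi_n\mid\text{past}]=-\tfrac h8x_n^\top J_nx_n+o(h).$$
Uniform integrability gives $\max|\xi_n|\to0$ and $\sum\xi_k^2-\frac h4\sum x_k^\top J_kx_k\to0$ in probability. Expanding the logarithm yields
$$\log\ell_n=\sqrt h\sum_{k\le n}x_k^\top s_k-\frac h2\sum_{k\le n}x_k^\top J_kx_k+o_{\mathbf Q}(1).$$

When adapted integrands and $L^2$-bounded martingale integrators converge jointly in law, their stochastic integrals converge with them (Kurtz and Protter, 1991, Theorem 2.2). So, jointly with the other processes,
$$\ell_{\lfloor tT\rfloor}\Rightarrow\ell_t=\exp\Big(\int_0^te^\top dS-\frac12\int_0^te^\top d\langle S\rangle\,e\Big).$$
Since $e$ is Gaussian, Novikov's condition holds on short intervals, and $\mathbb E\ell_t=1$. As $\mathbb E\ell_n\le1$, the variables $\ell_{\lfloor tT\rfloor}$ are uniformly integrable, and the singular part of $\mathbf P$ has vanishing mass. The limit under $\mathbf P$ is therefore the law tilted by $\ell_1$.

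**The limit posterior.** Let $J_t^o=d\langle S^o\rangle/dt$ and $F_t=A+d\langle W,S\rangle/dt$. By Girsanov's theorem and (A.3), under the tilted law
$$de=F_te\,dt+d\tilde W,\qquad dS^o=J_t^oe\,dt+d\tilde S^o,\qquad d\langle\tilde W,\tilde S^o\rangle=-P_tJ_t^o\,dt .$$
The martingales $\tilde W,\tilde S^o$ have the same deterministic brackets as $W,S^o$. Hence $(e,S^o)$ is centered Gaussian, and (c) gives $\operatorname{Cov}e_t=P_t$. Furthermore,
$$\tfrac d{dt}\mathbb E[e_tS_t^{o\top}]=F_t\,\mathbb E[e_tS_t^{o\top}]+P_tJ_t^o-P_tJ_t^o ,$$
so this cross moment vanishes. The linear equation for $e$ then gives $\mathbb E[e_tS_r^{o\top}]=0$ for all $r\le t$. Thus, under the tilted law, $e_t$ is independent of $S^o_{[0,t]}$.

Let $u(x)$ be one coordinate of $x$, clipped to a bounded symmetric interval. By Bayes' formula, under the untilted law,
$$\mathbb E[\ell_tu(e_t)\mid S^o_{[0,t]}]=0.\tag{A.4}$$

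**Convergence of conditional expectations.** Fix $t$ and $L$, and let $n=\lfloor tT\rfloor$. Consider the bounded variable
$$H_T=\mathbb E_{\mathbf Q}[(\ell_n\wedge L)u(e_n)\mid\nu_1,\dots,\nu_n].$$
Its $k$th moment is the expected product of $(\ell_n\wedge L)u(e_n)$ over $k$ copies of the sequence $\eta$ that are conditionally independent given $\nu$.

The variables $(w_j-w_j^o,s_j-s_j^o)$ from different copies are uncorrelated with each other and with $s_j^o$. The argument above therefore applies to all copies jointly. In the limit they share $S^o$ and have independent copies of $(W',S')$. Hence every moment of $H_T$ converges to the corresponding moment of
$$H=\mathbb E[(\ell_t\wedge L)u(e_t)\mid S^o_{[0,t]}].$$
These variables are uniformly bounded, so $\mathbb E|H_T|\to\mathbb E|H|$. By (A.4), $\mathbb E|H|\le\|u\|_\infty\mathbb E(\ell_t-L)^+$. Letting $L\to\infty$ and using uniform integrability, we obtain
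$$\sup_{|\varphi|\le1}\mathbb E_{\mathbf P}[u(e_n)\varphi(\nu_1,\dots,\nu_n)]\to0 .$$

The same holds under $\mathbf P'$. So the conditional mean of $u(e_n)$ under $\mathbf P'$ tends to zero in $L^2$, and its mmse tends to $\int u^2\,d\mathcal N(0,P_t)$. Applying a 1-Lipschitz function cannot increase the mmse. Removing the clipping and summing over coordinates gives
$$\liminf_T\operatorname{mmse}_{\mathbf P'}(e_n\mid\nu_1,\dots,\nu_n)\ge\operatorname{tr}P_t .$$
Fatou's lemma in $t$ proves (A.2). ■

### A.3 Proof of Theorem 1

**The linear game.** Martingale differences at different times are orthogonal. The risk of a linear filter is therefore a linear function, with positive semidefinite coefficients, of the matrices $\Sigma_n=\operatorname{Cov}(\eta_n,\varepsilon_n+\Delta_n)$. Here $\operatorname{Cov}$ denotes the joint covariance matrix. Let $\mathcal K(\Sigma)$ be the minimum of this risk over linear filters.

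The feasible covariances of $(\eta_n,\varepsilon_n,\Delta_n)_{n\le T}$ form a compact convex set. Each is realized by taking $\Delta_n$ to be a linear function of $(\eta_n,\varepsilon_n)$ plus an independent Gaussian vector. By the minimax theorem, $V_T^{\rm lin}(\delta_T)=\mathcal K(\Sigma^*)$ for some feasible $\Delta^*$ of this form.

**Regularization.** Fix $\kappa,\gamma\in(0,1)$. Call $n$ *exceptional* if $t_n\le\gamma$ or $\mathbb E|\Delta_n^*|^2>1/\gamma$. There are $O(\gamma T)$ such times. With independent standard Gaussian vectors $\xi_n$, put
$$\zeta_n=\varepsilon_n+\Delta_n^*\mathbf 1\{n\text{ is not exceptional}\}+\sqrt\kappa\,\xi_n,$$
$$\bar q_n=\operatorname{Law}(\eta_n)\otimes\operatorname{Law}(\zeta_n),\qquad q_n^0=(1-\kappa)\operatorname{Law}(\eta_n,\zeta_n)+\kappa\bar q_n .$$
The coefficients of $\zeta_n$ are bounded because $Q,R\succ0$. So $|\zeta_n|^2$ is uniformly integrable.

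For $(\eta,\nu)\sim q_n^0$, write $S_n=\mathbb E\eta\nu^\top$ and $R_n=\mathbb E\nu\nu^\top$. Then $R_n\succeq\kappa I$ and $Q-S_nR_n^{-1}S_n^\top\succeq\kappa Q$.

Let $P_n$ be the error covariance of the best linear filter for white noise with these covariances. It is bounded by $\operatorname{Cov}X_n$. Put $P^-=DP_{n-1}D^\top+hQ$. The innovation of that filter has covariance $R_n+h(BP^-B^\top+BS_n+S_n^\top B^\top)$, and its cross-covariance with the state is $\sqrt h(P^-B^\top+S_n)$. With $K_n=(P_{n-1}B^\top+S_n)R_n^{-1}$, it follows that
$$P_n=P_{n-1}+h\big(AP_{n-1}+P_{n-1}A^\top+Q-K_nR_nK_n^\top\big)+O_\kappa(h^2).\tag{A.5}$$
The bracket is bounded and Lipschitz in $P_{n-1}$ on bounded sets. These estimates use only $R_n\succeq\kappa I$ and $S_nR_n^{-1}S_n^\top\preceq Q$.

Had we kept $\Delta_n^*$ at the exceptional times, the covariances would dominate $(1-\kappa)\Sigma_n^*$. The linear value would then be at least $(1-\kappa)\mathcal K(\Sigma^*)$. The two recursions (A.5) have different coefficients at only $O(\gamma T)$ steps, so Gronwall's inequality gives
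$$h\sum_n\operatorname{tr}P_n\ge(1-\kappa)V_T^{\rm lin}(\delta_T)-O_\kappa(\gamma)-o(1).\tag{A.6}$$

We can also write (A.5) as
$$P_n=(I+h\tilde F_n)P_{n-1}(I+h\tilde F_n)^\top+h(Q-S_nR_n^{-1}S_n^\top)+O_\kappa(h^2),$$
where $\tilde F_n=A-S_nR_n^{-1}B-\frac12P_{n-1}B^\top R_n^{-1}B$ is bounded. Thus $P_n\succeq(c_\kappa t_n-O_\kappa(h))I$. For large $T$, the inverses $P_{n-1}^{-1}$ are bounded at non-exceptional times.

**The tilt.** With expectations under $q_n^0$, define
$$r_n^*(\nu)=B^\top R_n^{-1}\nu+P_{n-1}^{-1}\big(S_nR_n^{-1}\nu-\mathbb E[\eta\mid\nu]\big).$$
At exceptional times the parenthesis is zero, and we omit the second term. The parenthesis is always orthogonal to $\nu$. Therefore
$$\mathbb Er_n^*=0,\qquad\mathbb E\nu r_n^{*\top}=B,\qquad\mathbb E[\eta\mid\nu]-K_n\nu+P_{n-1}r_n^*=0.\tag{A.7}$$
The variables $|r_n^*|^2$ are uniformly integrable.

Clip the coordinates of $r_n^*$ and of $\nu$ at $\pm h^{-1/8}$ and recenter them, obtaining $\bar r_n$ and $\bar\nu$. The resulting errors tend to zero in $L^2$, uniformly in $n$. In particular, $\mathbb E\nu\bar\nu^\top$ has a bounded inverse. Adding an $o(1)$ matrix multiple of $\bar\nu$ to $\bar r_n$ thus gives a function $r_n(\nu)$ with
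$$|r_n|\le Ch^{-1/8},\qquad\mathbb Er_n=0,\qquad\mathbb E\nu r_n^\top=B,\qquad\max_n\|r_n-r_n^*\|_2\to0 .$$

For $|\theta|\le h^{1/4}$ let $q_n^\theta=q_n^0+\theta^\top r_n(\nu)\,\bar q_n$, and otherwise let $q_n^\theta=q_n^0$. For large $T$ these are probability measures.

We check the conditions of Lemma 2 with $\psi_n(\nu)=K_n\nu$ and $s_n=r_n\,d\bar q_n/dq_n^0$.

- Condition (a) holds because $|s_n|\le|r_n|/\kappa$ and $\mathbb Es_n=\mathbb Er_n=0$.
- The integral in (b) is $O(h^2\|s_n\|_\infty^4)=o(h)$.
- We have $\mathbb Ew_ns_n^\top=\int(\eta-K_n\nu)r_n^\top d\bar q_n=-K_nB$. Since $K_n(BP_{n-1}+S_n^\top)=K_nR_nK_n^\top$, condition (c) reduces to (A.5).
- The laws $\bar q_n$ and $q_n^0$ have the same $\nu$-marginal, so $\mathbb E[s_n\mid\nu]=r_n$. Condition (d) follows from (A.7).

**The adversary.** The adversary runs (3), and so knows $\theta_n$ at time $n-1$. As long as $|\theta_1|,\dots,|\theta_n|\le h^{1/4}$, it proceeds as follows. With probability $1-\kappa$ it sets $\nu_n=\zeta_n$. Otherwise it draws $\nu_n$ from $(1+\theta_n^\top r_n/\kappa)\operatorname{Law}(\zeta_n)$, independently of $(\eta_n,\varepsilon_n)$. In accordance with (4), it then plays
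$$\Delta_n=\nu_n-\varepsilon_n-B\theta_n-hB\eta_n .$$
From the first violation of the bound on $\theta_n$ onwards, it plays zero.

Before stopping, $\mathbb E[\nu_n\mid\text{past}]=\mathbb E[\nu r_n^\top]\theta_n=B\theta_n$. So $\Delta$ is a martingale difference sequence, and the adversary is non-anticipative. Lemma 2 shows that $\max|e_n|$ is tight under $\mathbf P$, so stopping has vanishing probability. The resulting law of $(\eta,\nu)$ is therefore within $o(1)$ of $\mathbf P$ in total variation.

For large $T$, the tilted density is at most 2. Hence the total cost is at most
$$\sum_n\Big(\mathbb E|\Delta_n^*|^2+C\kappa\big(1+\mathbb E|\Delta_n^*|^2\big)\Big)+o(T)\le(1+C'\kappa)\delta_T,$$
where $C'$ does not depend on $\kappa$ or $\gamma$. Combining (2), (5), (A.2) and (A.6),
$$(1+C'\kappa)U_T(\delta_T)\ge(1-\kappa)V_T^{\rm lin}(\delta_T)-O_\kappa(\gamma)-o(1).$$
Let $T\to\infty$, then $\gamma\to0$, then $\kappa\to0$. ■

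### A.4 Proof of Proposition 1

**Reduction to smooth fields.** A field $v$ and its score $s$ can be approximated together in $L^2(p)$ by a $C_c^\infty$ field and its score. To see this, note that for a smooth cutoff $\varphi$, the field $\varphi v$ has score $\varphi s-v^\top\nabla\varphi$. So we may assume that $v$ has compact support. Then (6) says that $\operatorname{div}v=v^\top\rho-s\in L^2(dx)$, and mollification approximates both $v$ and $\operatorname{div}v$.

If $v$ is centered, we subtract the mean of the approximation. This changes the score by $o(1)$ because $\rho\in L^2(p)$.

We may therefore approximate $(g_t,s_t)$ in $L^2(dt\otimes p)$, taking $g_t=\sum_jc_j(t)g_j$ with finitely many $C^1$ coefficients. Each $g_j$ is centered and is a constant plus a $C_c^\infty$ field. Along such approximations, $\mathbb Es_ts_t^\top$ and $\mathbb Eg_t^\top g_t$ converge in $L^1(dt)$. Hence $P$ converges uniformly and the cost converges. It suffices to treat $g$ of this form.

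**Checking Lemma 2.** Let $q_n^\theta$ be the law of $(\eta,\ \varepsilon+(B+g_{t_n}(\varepsilon))\theta)$. Take $P_n=P_{t_n}$, $s_n=s_{t_n}(\nu)$ and $\psi_n=P_{n-1}s_{t_n}$. Conditions (a) and (d) are immediate. With $J_n=\mathbb Es_ns_n^\top$, we have
$$\mathbb Ew_ns_n^\top=-P_{n-1}J_n,\qquad\mathbb Ew_nw_n^\top=Q+P_{n-1}J_nP_{n-1},$$
which gives (c).

For (b), the vector fields $v=(B+g_t)\theta$ lie in a finite-dimensional space of bounded smooth fields with bounded derivatives. For small $v$, the square root of the density of $\varepsilon+v(\varepsilon)$ is $\mathcal U_v\sqrt p$, where
$$\mathcal U_vu=\big(u/\sqrt{\det(I+\nabla v)}\big)\circ(\mathrm{id}+v)^{-1}.$$
For $u\in C_c^\infty$, Taylor's formula gives, in $L^2(dx)$,
$$\mathcal U_vu=u-v^\top\nabla u-\tfrac12u\operatorname{div}v+o(\|v\|).$$
Also $\|\mathcal U_vu-u\|_{L^2(dx)}\le C\|v\|\,\|u\|_{H^1(\mathbb R^d)}$. By density, the expansion extends to $u=\sqrt p\in H^1(\mathbb R^d)$. There the first-order term is $\frac12(v^\top\rho-\operatorname{div}v)\sqrt p=\frac12\theta^\top s_t\sqrt p$. This is (b).

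**The adversary.** Let
$$\Delta_n=\mathbf 1\Big\{\max_{k<n}|e_k|\le L\Big\}\big(g_{t_n}(\varepsilon_n)\theta_n-hB\eta_n\big).$$
This is a non-anticipative martingale difference sequence. By (4), it produces the law $\mathbf P$ until stopping. Its cost is therefore
$$h\sum_n\mathbb E_{\mathbf P}\Big[\mathbf 1\Big\{\max_{k<n}|e_k|\le L\Big\}(De_{n-1})^\top\mathbb E[g_{t_n}^\top g_{t_n}]\,De_{n-1}\Big]+O(h).$$
Bound the indicator by a continuous cutoff and use the weak convergence in Lemma 2. For each fixed $L$, the upper limit of the cost is at most $\int\mathbb E\operatorname{tr}(g_tP_tg_t^\top)\,dt<\delta$.

Choose $L=L_T\to\infty$ slowly enough that the cost is at most $\delta$ for large $T$. Stopping then has vanishing probability. Now (5) and (A.2) give the claim. ■

### A.5 Proof of Proposition 2

All bounds below are uniform over $\mathcal D_\delta$. Put $\omega_n=\eta_n-\psi_n(\varepsilon_n)$, $M_n=M(\psi_n)$ and $z_n=\nu_n-\varepsilon_n$. The maps $\psi_n$ are uniformly Lipschitz, and $\sqrt h\sum\|\Delta_n\|_2\le\sqrt\delta$. By (4), (7) and Gronwall's inequality,
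$$\max_n\big(\|e_n\|_2+\|\bar e_n\|_2\big)\le C,\qquad\sum_n\|z_n\|_2^2\le C.\tag{A.8}$$
The second derivatives of $\psi_n$ are bounded, so Taylor's formula gives
$$e_n=(I+hF_n)e_{n-1}+\sqrt h\,\omega_n-\sqrt h\,G_n\Delta_n-\sqrt h\,M_n\Delta_n-hG_nBe_{n-1}+\mathrm{rem}_n,$$
with $\sum\mathbb E|\mathrm{rem}_n|\le C\sqrt h$. We bound the partial sums of the two other terms that are absent from (7).

By the martingale constraint, $\sqrt h\sum_{k\le n}M_k\Delta_k$ has $L^2$ norm $O(\sqrt h)$.

For the second term, write $e_n=\sqrt h\sum_{j\le n}\omega_j+\sum_{j\le n}a_j$. By (4) and (A.8), $\sum\|a_j\|_2\le C$. Then
$$h\sum_{k\le n}G_kBe_{k-1}=h^{3/2}\sum_{k\le n}G_kB\sum_{j<k}\omega_j+\sum_{j<n}\Big(h\sum_{j<k\le n}G_k\Big)Ba_j .$$
The $G_k$ are bounded, centered and independent functions of the nominal noise. The first sum is a martingale in the nominal filtration, with $L^2$ norm $O(\sqrt h)$. Each parenthesis in the second sum has $L^2$ norm $O(\sqrt h)$, so that sum has $L^1$ norm $O(\sqrt h)$ by Cauchy–Schwarz. Gronwall's inequality now yields
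$$\max_n\mathbb E|e_n-\bar e_n|\le C\sqrt h .$$

Let $L=h^{-1/4}$. If $|X_n|\le L$, the error of the projected estimate is at most $\min(|e_n|,2L)$. Otherwise it is at most $2|X_n|$. Thus
$$|X_n-\phi_n^\psi|^2\le|\bar e_n|^2+4L|e_n-\bar e_n|+4|X_n|^2\mathbf 1\{|X_n|>L\}.$$
The middle term has expectation $O(h^{1/4})$. The last has vanishing expectation, because $|X_n|^2$ is uniformly integrable: $X_n$ is a sum of at most $T$ i.i.d. centered square-integrable vectors with weights $O(\sqrt h)$. ■

### A.6 Proof of Theorem 2

For the Kalman filter, the contribution of $\Delta$ to the error is a martingale sum with coefficients $O(\sqrt h)$. Its second moment is $O(h\delta_T)$. So if $\delta_T=o(T)$, the worst-case risk of this filter tends to $v_K$. The best nominal linear risk also tends to $v_K$, by (A.5) with $S_n=0$ and $R_n=R$. Hence $V_T^{\rm lin}(\delta_T)\to v_K$.

**Part (a).** Given $\delta'>\delta_c$, choose a Stein field $\sigma$ of cost below $\delta'$. Apply Proposition 1 with $g_t=\sigma-B$ and $s_t=b_0$. Then $P=P^K$, so $\liminf U_T(\delta')\ge v_K$. By (2),
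$$U_T(\delta_T)\ge\min(1,\delta_T/\delta')\,U_T(\delta').$$
Let $T\to\infty$ and then $\delta'\downarrow\delta_c$.

**Part (b).** Let $\chi$ be regular, and take $\psi_t(x)=K_tx+a\chi_t(x)$ with small $a>0$. Let $\Phi_{n,k}$ be the transition matrices of the recursion with coefficients $I+h(A-K_{t_n}B)$. Expanding (7) in $a$ gives $\bar e_n=e_n^0+ae_n^1+O(a^2)$ in $L^2$, uniformly in $n$, $T$ and $\pi\in\mathcal D_\delta$. Here
$$e_n^0=\sqrt h\sum_{k\le n}\Phi_{n,k}(\eta_k-K_{t_k}\varepsilon_k),\qquad e_n^1=-\sum_{k\le n}\Phi_{n,k}y_k,$$
$$y_k=hM(\chi_{t_k})Be_{k-1}^0+\sqrt h\,\chi_{t_k}(\varepsilon_k)+\sqrt h\,G(\chi_{t_k})(\varepsilon_k)\Delta_k .$$

The vector $y_k$ is $\mathcal F_k$-measurable. The martingale constraint gives $\mathbb E[e_n^0\mid\mathcal F_k]=\Phi_{n,k}e_k^0$. Therefore
$$h\sum_n\mathbb E[e_n^{0\top}e_n^1]=-\sum_k\mathbb E\Big[e_k^{0\top}\Big(h\sum_{n\ge k}\Phi_{n,k}^\top\Phi_{n,k}\Big)y_k\Big].\tag{A.9}$$
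The matrix in parentheses is $\Pi_{t_k}^K+O(h)$, where
$$-\dot\Pi^K=I+(A-K_tB)^\top\Pi^K+\Pi^K(A-K_tB),\qquad\Pi_1^K=0 .$$
In particular, $\Pi_t^K\succ0$ for $t<1$.

The first two terms of $y_k$ involve only the nominal noise. Their contributions to the sum on the right of (A.9) tend, respectively, to
$$\int\operatorname{tr}\big(\Pi^K\mathbb E[\chi b^\top]P^K\big)dt\qquad\text{and}\qquad-\int\operatorname{tr}\big(\Pi^K\mathbb E[\chi b_0^\top]P^K\big)dt .$$
For the third term we use Cauchy–Schwarz against $\Delta$. In the other factor, $e_k^0$ may be replaced by $e_{k-1}^0$, which is independent of $\varepsilon_k$. Proposition 2 then gives
$$\limsup_TV_T(\delta)\le v_K-2a\,\mathcal I(\chi)+O(a^2),$$
where
$$\mathcal I(\chi)=\int_0^1\operatorname{tr}\big(\Pi^K\mathbb E[\chi(b-b_0)^\top]P^K\big)dt-\Big(\delta\int_0^1\operatorname{tr}\big(P^K\Pi^K\Gamma(\chi)\Pi^K\big)dt\Big)^{1/2}.$$

Since $\delta<\delta_c$, Lemma 1 provides $\kappa>0$ with $\delta':=\int_0^{1-\kappa}\operatorname{tr}(P_t^K\Sigma_\kappa)\,dt>\delta$. By (A.1), the family $(\Pi_t^K)^{-1}\chi_\kappa\mathbf 1\{t\le1-\kappa\}$ has $\mathcal I=\delta'-\sqrt{\delta\delta'}>0$. The functional $\mathcal I$ is continuous on $L^2([0,1];H^1(p)^m)$, so it is positive at some regular $\chi$. Taking $a$ small completes the proof. ■

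### A.7 Proof of Theorem 3

**Existence.** Extend the right sides of (9) to all symmetric matrices as follows. With $P_+,\Pi_+$ the positive parts, use $\Pi_+$ in the quadratic term and set
$$N_\mu=P_+^{1/2}\big(I+\tfrac\mu\lambda P_+^{1/2}\Pi_+P_+^{1/2}\big)^{-1}P_+^{1/2}.$$
Then $0\preceq N_\mu\preceq P_+$ and $\frac\mu\lambda\Pi_+^{1/2}N_\mu\Pi_+^{1/2}\preceq I$. It follows that
$$\tfrac\mu\lambda\|\Pi_+N_\mu\|^2\le\|\Pi_+\|\,\|P_+\|.\tag{A.10}$$
We read the quadratic term as $\int\frac\mu\lambda\Pi_+N_\mu\Theta(d\mu)N_\mu\Pi_+$. Both right sides are then continuous in $(P,\Pi)$, by dominated convergence.

The integral form of (9) thus defines a continuous compact map $\mathcal T$ on pairs of continuous matrix functions. By Schaefer's theorem, $\mathcal T$ has a fixed point provided the solutions of $(P,\Pi)=a\mathcal T(P,\Pi)$, $a\in[0,1]$, form a bounded set.

Consider such a solution. Since $\Lambda\succeq0$, we have $P_t\preceq CtI$, so $N_\mu$ is bounded. Let $\alpha(t)$ be the smallest eigenvalue of $P_t$, with unit eigenvector $x$. Then $|N_\mu x|^2\le\|N_\mu\|\,x^\top P_+x\le C|\alpha|$. Hence $\dot\alpha\ge a(\lambda_{\min}(Q)-C|\alpha|)$ almost everywhere, which gives $P_t\succeq catI$.

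By (A.10), the equation for $\Pi$ has linear growth, so $\Pi$ is bounded. Its smallest eigenvalue $\beta$ satisfies $-\dot\beta\ge a(1-C|\beta|)$, which gives $\Pi_t\succeq ca(1-t)I$. A fixed point therefore exists. It solves (9) and has the stated bounds.

For any solution with these bounds, $\|N_\mu(t)\|\le C/(1+\mu(1-t))$. So $\psi_t^\lambda$ lies in the domain of $\mathcal L$ for $t<1$. Moreover, $\int_0^1\mu(1+\mu(1-t))^{-2}dt\le1$, and so $\psi^\lambda\in L^2([0,1];H^1(p)^m)$.

**Upper bound.** As a regular $\psi$ approaches $\psi^\lambda$, its matrices $F,\Lambda,\Gamma$ converge in $L^1(dt)$. By continuous dependence on coefficients, the second equation of (9) with these matrices eventually has a solution on $[0,1]$, and this solution converges uniformly to $\Pi$. In this step, $F,\Lambda,\Gamma,\Pi$ refer to one such regular $\psi$, and a subscript $n$ means time $t_n$.

Let $\pi\in\mathcal A_\delta$ and $y_n=(I+hF_n)\bar e_{n-1}$. The pair $(\eta_n,\varepsilon_n)$ is independent of $y_n$, so (7) gives
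$$\begin{aligned}\mathbb E\,\bar e_n^\top\Pi_n\bar e_n={}&\mathbb E\,y_n^\top\Pi_ny_n+h\operatorname{tr}[\Pi_n(Q+\Lambda_n)]-2\sqrt h\,\mathbb E\,y_n^\top\Pi_nG_n\Delta_n\\&+O\big(h\|\Delta_n\|_2+h\|\Delta_n\|_2^2\big).\end{aligned}$$
By the same independence,
$$-2\sqrt h\,\mathbb E\,y_n^\top\Pi_nG_n\Delta_n\le\lambda\,\mathbb E|\Delta_n|^2+\frac h\lambda\,\mathbb E\,y_n^\top\Pi_n\Gamma_n\Pi_ny_n .$$
The equation for $\Pi$ and (A.8) show that
$$\mathbb E\,y_n^\top\Big(\Pi_n+\frac h\lambda\Pi_n\Gamma_n\Pi_n\Big)y_n=\mathbb E\,\bar e_{n-1}^\top(\Pi_{n-1}-hI)\bar e_{n-1}+O(h^2).$$
Sum over $n$. The boundary terms vanish, and we obtain
$$h\sum_n\mathbb E|\bar e_n|^2\le\lambda\delta+\int_0^1\operatorname{tr}[\Pi(Q+\Lambda)]\,dt+O(\sqrt h).$$
Proposition 2 now gives the last assertion of the theorem. In particular, $\limsup V_T^{\rm ad}(\delta)\le v(\delta)$.

**Lower bound.** Return to the solution of (9), and put $g_t=-\lambda^{-1}G(\psi_t^\lambda)^\top\Pi_t$. This field is centered. By (8), $B+g_t$ has score
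$$s_t=b-\lambda^{-1}\Pi_t\mathcal L\psi_t^\lambda=\int\big(I-\tfrac\mu\lambda\Pi_tN_\mu\big)b(d\mu)=P_t^{-1}\psi_t^\lambda .$$
The norms $\|g_t\|_2$ are bounded by (A.10). The norms $\|s_t\|_2$ are bounded because $\|P_t^{-1}\|\,\|P_t\|\le C$.

Since $P\,\mathbb E[ss^\top]P=\Lambda$, the Riccati equation of Proposition 1 is the first equation of (9). The cost of $g$ is
$$\delta_\lambda=\lambda^{-2}\int_0^1\operatorname{tr}(P\Pi\Gamma\Pi)\,dt .$$
From $P=N_\mu+\frac\mu\lambda N_\mu\Pi P$ we get $(A-F)P=\Lambda+\lambda^{-1}\Gamma\Pi P$. Substituting into (9),
$$\frac d{dt}\operatorname{tr}(P\Pi)=-\operatorname{tr}P+\operatorname{tr}[\Pi(Q+\Lambda)]+\lambda^{-1}\operatorname{tr}(P\Pi\Gamma\Pi).$$
Integrating gives $\int_0^1\operatorname{tr}P\,dt=w(\lambda)+\lambda\delta_\lambda$. With $u=\liminf_TU_T$, Proposition 1 therefore yields
$$u(\delta')\ge w(\lambda)+\lambda\delta_\lambda\qquad\text{for all }\lambda>0\text{ and }\delta'>\delta_\lambda.\tag{A.11}$$

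The function $u$ is concave, nondecreasing and bounded. Fix $\delta>0$, and let $\lambda_0\ge0$ be a supergradient of $u$ at $\delta$.

If $\lambda_0>0$, use $u(\delta)\ge u(\delta')-\lambda_0(\delta'-\delta)$ and let $\delta'\downarrow\delta_{\lambda_0}$. By (A.11), $u(\delta)\ge w(\lambda_0)+\lambda_0\delta\ge v(\delta)$.

If $\lambda_0=0$, then $u(\delta)=\sup u\ge w(\lambda)\ge v(\delta)-\lambda\delta$ for every $\lambda>0$.

In both cases $u(\delta)\ge v(\delta)$. Since $U_T\le V_T^{\rm ad}$, both converge to $v(\delta)$. ■
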